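# A Short Convergence Proof for a Distributed Algorithm for Sparse Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mou, Lin, Wang, Fullmer and Morse proposed a distributed algorithm for a uniquely solvable equation $Ax=b$ in which each agent stores only the blocks of $x$ that occur in its own rows. We prove both of their convergence theorems by one short argument, which uses an identity for the decrease of the squared error, the triangle inequality, and the equivalence of norms in finite dimensions. The first theorem concerns degree-based weights on a fixed graph in which the agents sharing each block form a connected bidirectional subgraph. The second concerns doubly stochastic weights on time-varying graphs for which these subgraphs are repeatedly jointly strongly connected. In the second case we bound the error for all such weights. The bound is exponential when the positive weights stay away from zero. That condition is missing from the original statement, which an example shows to be false without it.

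*Keywords:* Distributed Algorithms; Linear Equations; Exponential Convergence.

## 1. Motivations

When the rows of $Ax=b$ are spread over a network, the agents can look for a solution by averaging their neighbors' estimates and projecting the result onto their own equations. This scheme has been analyzed for convex constraints in [2] and for linear equations in [3, 4]. For sparse $A$, Mou, Lin, Wang, Fullmer and Morse [1] reduced its cost by letting each agent keep only the unknowns that appear in its rows. Related sparse algorithms are given in [5, 6]. The analysis in [1] treats fixed and time-varying graphs separately. It uses a symmetrization, the min-max theorem, a reduction to irreducible stochastic matrices, and an induction on products of the form $MM'$.

Two other methods, developed for agents that store the whole vector $x$, can be adapted to this setting. The shortest one we know is the paracontraction argument of Fullmer and Morse [7, Section IV-B]. It shows that projections are paracontractions, that doubly stochastic matrices with positive diagonals are too, and that a composition fixes only the common fixed points of its factors. These fixed points are then identified by the Perron–Frobenius theorem. A rate that is uniform over infinitely many weight matrices requires a further compactness argument. The other method is the Lyapunov analysis of Nedić and Liu [8], which is the closest to ours. It computes the decrease of a weighted quadratic function under averaging, bounds that decrease along paths, and then accounts for the projections under a set regularity condition.

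Our simplification is to treat averaging and projection together. In one step, the squared error drops by exactly a weighted sum of squared distances between each agent's *new* estimates and its neighbors' *old* ones. Every agent is its own neighbor, so this one sum controls both how far the estimates move and how much they disagree. No eigenvalues, paracontractions or limits of weight matrices are needed, and both theorems of [1] follow from the same inequality.

Several ingredients are borrowed. The weighted quadratic function and the path estimate appear in [8], which attributes the function to Touri. Summing a decrement over a time window is standard in distributed averaging [9]. Lemma 1 below restates Lemma 1 of [1] as a linear regularity property in the sense of [10], and we reprove it. The identity itself is a form of Pythagoras' theorem, although we have not seen it applied to this algorithm.

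Two statements in [1] need correction. The formula for the fixed weights contains misprints (Remark 1). The time-varying theorem places no lower bound on the weights, and is false in that generality (Example 1). We prove an estimate under exactly the hypotheses of that theorem, and it gives exponential convergence under the customary lower bound. All numbering quoted from [1] refers to its manuscript version.

Sections 2 and 3 recall the problem and the algorithm. Section 4 derives both theorems from a single proposition, Section 5 draws two further consequences, and Section 6 concludes. The proposition is proved in Section 7.

*Notation:* We write $\mathbf m=\{1,\dots,m\}$. A prime denotes transposition, $|\cdot|$ is the Euclidean norm or the matrix norm it induces, and $\mathrm{col}\{\cdot\}$ stacks vectors in order of increasing index. A directed graph is *connected* if it is connected when the directions of its arcs are ignored. It is *bidirectional* if the reverse of every arc is an arc.

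## 2. Problem Formulation

Let $A$ be partitioned into $m\times m$ blocks $A_{ik}$, with no zero block row or block column. Agent $i$ knows the $i$th block row $[A_i\ \ b_i]$ of $[A\ \ b]$. Put
$$\mathcal R_i=\{k: A_{ik}\neq0\},\qquad \mathcal C_k=\{i:A_{ik}\ne0\}.$$
For a vector $z=\mathrm{col}\{z_1,\dots,z_m\}$ partitioned like the columns of $A$, let $R_iz=\mathrm{col}\{z_k,\ k\in\mathcal R_i\}$. Then $A_i=\bar A_iR_i$, where $\bar A_i$ consists of the nonzero blocks of $A_i$. The state of agent $i$ is $x_i(t)=\mathrm{col}\{x_{ik}(t),\ k\in\mathcal R_i\}$, in which $x_{ik}(t)$ estimates the $k$th block of the solution. Thus $\mathcal C_k$ is the set of agents that hold a copy of block $k$.

At time $t\in\{1,2,\dots\}$, agent $i$ hears from a set of neighbors $\mathcal N_i(t)$, which contains $i$. The neighbor graph $\mathbb N(t)$ has an arc $(j,i)$ for each $j\in\mathcal N_i(t)$. Its subgraph induced on $\mathcal C_k$ is denoted by $\mathbb N_k(t)$. Except in Section 5.2, $Ax=b$ has a unique solution $x^*$.

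**Problem 1** ([1]): Using only neighbors' states, drive each $x_i(t)$ exponentially fast to $y_i=R_ix^*$.

## 3. The Algorithm

The algorithm of [1] uses weights $w_{ijk}(t)$, defined for $i,j\in\mathcal C_k$. They are positive when $j\in\mathcal N_i(t)$, are zero otherwise, and satisfy
$$\sum_{j\in\mathcal C_k}w_{ijk}(t)=1,\qquad i\in\mathcal C_k,\ k\in\mathbf m. \tag{1}$$
Agent $i$ starts from any solution $x_i(1)$ of $\bar A_ix_i(1)=b_i$ and iterates
$$x_i(t+1)=x_i(t)-P_i\big(x_i(t)-v_i(t)\big),\qquad v_i(t)=\mathrm{col}\Big\{\sum_{j\in\mathcal C_k}w_{ijk}(t)x_{jk}(t),\ k\in\mathcal R_i\Big\}, \tag{2}$$
where $P_i$ is the orthogonal projection onto $\ker\bar A_i$. Hence $\bar A_ix_i(t)=b_i$ for all $t$.

## 4. Main Result

Let $e_i(t)=x_i(t)-R_ix^*$ and $e(t)=\mathrm{col}\{e_1(t),\dots,e_m(t)\}$. Since $e_i(t)\in\ker\bar A_i$, the update (2) gives $e_i(t+1)=P_i(v_i(t)-R_ix^*)$. By (1), this reads
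$$e(t+1)=PS(t)e(t),\qquad (S(t)u)_{ik}=\sum_{j\in\mathcal C_k}w_{ijk}(t)u_{jk}, \tag{3}$$
where $P=\mathrm{diag}\{P_1,\dots,P_m\}$.

In both theorems there will be constants $\pi_1,\dots,\pi_m\ge1$ such that
$$\sum_{i\in\mathcal C_k}\pi_iw_{ijk}(t)=\pi_j,\qquad j\in\mathcal C_k,\ k\in\mathbf m,\ t\ge1. \tag{4}$$
For vectors partitioned like $e(t)$, define
$$\langle u,v\rangle=\sum_{i\in\mathbf m}\pi_iu_i'v_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \Delta(u)=\max_{k\in\mathbf m}\ \max_{i,j\in\mathcal C_k}|u_{ik}-u_{jk}|.$$
So $\Delta(u)$ is the largest disagreement between two copies of the same block.

### 4.1. Time-invariant Neighbor Graphs

Let $\mathbb N$ be fixed. Write $d_{ik}$ for the number of elements of $\mathcal N_i\cap\mathcal C_k$, and let $d_i=\max_{k\in\mathcal R_i}d_{ik}$. For $j\in\mathcal N_i\cap\mathcal C_k$, take
$$w_{ijk}=\begin{cases}1-\dfrac{d_{ik}-1}{d_i},& j=i,\\[2mm] \dfrac1{d_i},& j\ne i.\end{cases} \tag{5}$$

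**Remark 1.** Formula (18) of [1] labels the first case with the block index instead of $i$, and has $d_{ik}$ in place of $d_{ik}-1$. Because $i\in\mathcal N_i$, the latter would make the weights sum to $1-1/d_i$. Formula (5) satisfies (1) and has the symmetry used in equation (35) of [1].

**Theorem 1.** *Let $Ax=b$ have a unique solution, and let every $\mathbb N_k$ be bidirectional and strongly connected. Under (2) with the weights (5), each $x_i(t)$ converges exponentially fast to $y_i$.*

This theorem and the next both follow from one proposition, which is proved in Section 7.

**Proposition 1.** *Let $Ax=b$ have a unique solution, and let the weights satisfy (4). There is a constant $\kappa>0$, depending only on the partitioned matrix $A$ and the $\pi_i$, such that every solution of (3) has the following properties.*

*(a) $\|e(t)\|$ is nonincreasing.*

*(b) Suppose that for each $k$ the union of $\mathbb N_k(s),\dots,\mathbb N_k(s+l-1)$ is connected, and that all positive weights used at these $l$ times are at least $\eta>0$. Then*
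$$\Big(1+\frac{\eta}{(2\kappa lm)^2}\Big)\|e(s+l)\|^2\le\|e(s)\|^2. \tag{6}$$

**Proof of Theorem 1:** Since $\mathbb N_k$ is bidirectional, $d_iw_{ijk}=d_jw_{jik}$ for all $i,j\in\mathcal C_k$. Summing over $i$ and using (1) gives (4) with $\pi_i=d_i$. Every weight in (5) is at least $1/d_i\ge1/m$. Hence (6) holds at every step with $l=1$ and $\eta=1/m$. ∎

### 4.2. Time-varying Neighbor Graphs

The composition $\mathbb G_2\circ\mathbb G_1$ has an arc $(j,i)$ whenever, for some vertex $h$, $(j,h)$ is an arc of $\mathbb G_1$ and $(h,i)$ is an arc of $\mathbb G_2$. Following [1], call the neighbor graphs *locally repeatedly jointly strongly connected*, with length $l$, if
$$\mathbb N_k(ql)\circ\mathbb N_k(ql-1)\circ\cdots\circ\mathbb N_k(ql-l+1)$$
is strongly connected for all $k\in\mathbf m$ and $q\ge1$. Let $\eta_q$ be the smallest positive weight used at the times $ql-l+1,\dots,ql$.

**Theorem 2.** *Let $Ax=b$ have a unique solution, let the neighbor graphs be locally repeatedly jointly strongly connected with length $l$, and let every $S(t)$ be doubly stochastic. There is a constant $c>0$, depending only on the partitioned matrix $A$ and on $l$, such that under (2)*
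$$|e(t)|^2\le|e(1)|^2\prod_{r=1}^{q}\frac1{1+c\eta_r},\qquad t>ql,\ q\geq 1. \tag{7}$$
*In particular, if the positive weights are bounded away from zero, each $x_i(t)$ converges exponentially fast to $y_i$.*

**Proof of Theorem 2:** Double stochasticity is (4) with all $\pi_i=1$, so $\|\cdot\|=|\cdot|$. Each arc of a composition comes from a walk in the union of its factors, so the unions are connected. Apply (6) to the first $q$ windows, with $c=(2\kappa lm)^{-2}$, and then use Proposition 1(a). ∎

Proposition 1 allows any initial vector in (3). It therefore also yields Propositions 1 and 2 of [1], with no added hypothesis: $PS$ has spectral radius less than $1$ in the fixed case, and the product of the $PS(t)$ over each window has norm less than $1$ in the time-varying case. The argument in [1] passes from the latter fact directly to exponential convergence. That step fails when the norms approach $1$, as the next example shows.

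**Example 1.** Let three agents on a complete graph hold the scalar equations $z_i+z_{i+1}=0$, with indices taken modulo $3$. The only solution is $0$, and each unknown is held by two agents. At time $t$, let each agent give weight $\varepsilon_t\in(0,\frac12)$ to the other copy of an unknown and weight $1-\varepsilon_t$ to its own. All hypotheses of Theorem 2 of [1] hold, with $l=1$.

Start from $x_{ii}(1)=1$ and $x_{i,i+1}(1)=-1$. The two copies of each unknown are opposite, so averaging multiplies every state by $1-2\varepsilon_t$. The result already satisfies the local equations, and therefore $x_i(t+1)=(1-2\varepsilon_t)x_i(t)$ for all $t$. For $\varepsilon_t=\frac1{2(t+1)^2}$ we get
$$x_i(t)=\frac{t+1}{2t}\,x_i(1),$$
which does not tend to the solution.

## 5. Applications

The proof of Proposition 1 uses the uniqueness of $x^*$ only through the inequality $\|u\|\le\kappa\Delta(u)$ of Lemma 1, applied to $u=e(s+l)\in\mathrm{Im}\,P$. This has two consequences, neither of which is needed for Theorems 1 and 2.

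### 5.1. An Explicit Rate

Keep the assumption of a unique solution, and let $\chi\ge1$ be the ratio of the largest to the smallest singular value of $A$. Take $u\in\mathrm{Im}\,P$ with $\Delta(u)\le1$. For each $k$, let $z_k$ be any one of the copies $u_{ik}$. Then $|R_iz-u_i|\le\sqrt m$, and so
$$|A_iz|=|\bar A_i(R_iz-u_i)|\le\sqrt m\,|A|.$$
Thus $|Az|\le m|A|$ and $|z|\le m\chi$, which gives $|u_i|\le m\chi+\sqrt m\le2m\chi$. By scaling, we may take $\kappa=2m\chi(\sum_i\pi_i)^{1/2}$. In particular, Theorem 2 holds with
$$c=\frac1{16\,m^5l^2\chi^2}.$$
We have not tried to optimize this constant.

### 5.2. Equations with More Than One Solution

This case is left for future work in [1]. Results for related sparse algorithms appear in [5, 6].

**Corollary 1.** *Suppose only that $Ax=b$ has a solution, and keep all other hypotheses of Theorem 1 or Theorem 2. Then the conclusions of that theorem hold with $x^*$ the solution that minimizes $\sum_i\pi_i|x_i(1)-R_ix^*|^2$, where $\pi_i=d_i$ or $\pi_i=1$, respectively.*

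**Proof of Corollary 1:** Let $\mathcal K=\{\mathrm{col}\{R_1z,\dots,R_mz\}:Az=0\}$. The choice of $x^*$ makes $e(1)$ orthogonal to $\mathcal K$ in $\langle\cdot,\cdot\rangle$. For $u\in\mathcal K$ we have $P_iu_i=u_i$, and $u_{ik}$ does not depend on $i$. Using (4),
$$\langle e(t+1),u\rangle=\langle S(t)e(t),u\rangle=\langle e(t),u\rangle.$$
Hence $e(t)\in\mathrm{Im}\,P\cap\mathcal K^\perp$ for all $t$. The proof of Lemma 1 shows that a vector of $\mathrm{Im}\,P$ with $\Delta(u)=0$ lies in $\mathcal K$. So $\Delta$ is a norm on $\mathrm{Im}\,P\cap\mathcal K^\perp$, and $\|u\|\le\kappa\Delta(u)$ holds there for some $\kappa>0$. The proofs of Proposition 1 and of the two theorems now apply to this trajectory unchanged. ∎

## 6. Conclusion

One identity yields both convergence theorems of [1], with the fixed weights read as in (5) and with the time-varying weights bounded away from zero. Without such a bound the estimate (7) still holds, but convergence can fail. Under the same conditions on graphs and weights, the argument also gives an explicit rate for uniquely solvable equations and extends to equations with many solutions. It relies on the balance condition (4), and says nothing about weights that violate it.

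## 7. Appendix

The proof of Proposition 1 uses two observations.

**Lemma 1.** *If $Ax=b$ has a unique solution, there is a $\kappa>0$ such that $\|u\|\le\kappa\Delta(u)$ for all $u\in\mathrm{Im}\,P$.*

**Proof of Lemma 1:** Suppose $u\in\mathrm{Im}\,P$ and $\Delta(u)=0$. All copies of each block agree, so $u_i=R_iz$ for a single vector $z$. Then $A_iz=\bar A_iu_i=0$ for every $i$, whence $z=0$ and $u=0$. The seminorm $\Delta$ is therefore a norm on the finite-dimensional space $\mathrm{Im}\,P$, and is equivalent to $\|\cdot\|$ there. ∎

**Lemma 2.** *If (4) holds, every solution of (3) satisfies*
$$\|e(t)\|^2-\|e(t+1)\|^2=\sum_{k\in\mathbf m}\ \sum_{i,j\in\mathcal C_k}\pi_iw_{ijk}(t)\,\big|e_{ik}(t+1)-e_{jk}(t)\big|^2. \tag{8}$$

**Proof of Lemma 2:** Expand the squares. By (1) and (4), the right side equals
$$\|e(t+1)\|^2-2\langle e(t+1),S(t)e(t)\rangle+\|e(t)\|^2.$$
Each $e_i(t+1)$ is an orthogonal projection of $(S(t)e(t))_i$, so the inner product equals $\|e(t+1)\|^2$. ∎

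**Proof of Proposition 1:** Part (a) is immediate from (8). For (b), put $T=s+l$ and define $\delta\ge0$ by
$$\eta\delta^2=\|e(s)\|^2-\|e(T)\|^2.$$
Sum (8) over $s\le t<T$. The terms are nonnegative, their total is $\eta\delta^2$, and each nonzero coefficient is at least $\eta$. Hence
$$|e_{ik}(t+1)-e_{jk}(t)|\le\delta\quad\text{for every arc }(j,i)\text{ of }\mathbb N_k(t),\ s\le t<T. \tag{9}$$
Taking $j=i$ shows that each copy moves by at most $\delta$ per step. So for every arc in (9),
$$|e_{ik}(T)-e_{jk}(T)|\le(l-1)\delta+|e_{ik}(t+1)-e_{jk}(t)|+l\delta\le2l\delta.$$
These arcs connect $\mathcal C_k$, which has at most $m$ vertices, and so $\Delta(e(T))\le2lm\delta$. Since $e(T)\in\mathrm{Im}\,P$, Lemma 1 gives
$$\|e(T)\|^2\le(2\kappa lm)^2\delta^2=\frac{(2\kappa lm)^2}{\eta}\big(\|e(s)\|^2-\|e(T)\|^2\big),$$
which is (6). ∎
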